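# How Many Coordinate Partitions Does Pseudo-Marginal MCMC Need in Structurally Nonidentifiable Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Han and Li (2026) sample the posterior of a structurally non-identifiable ODE model by drawing some parameters at random and solving polynomial equations for the others. Their pseudo-marginal method uses one such coordinate partition on each non-identifiable manifold. We study how far it can be improved by choosing the partition optimally and by combining several partitions.

We assume that the $q$ identifiable combinations are polynomials of degree at most $D\ge2$, that their Jacobian has full rank on a compact parameter set, and that the posterior density is bounded above and below there. We consider samplers that call the solver at inputs with bounded densities and return one of the computed roots. The least number of partitions per manifold that guarantees total variation error $o(n^{-\lambda})$ after $n$ solves, for all such models with any number of parameters, lies between $\lfloor(1+\lambda)^{\kappa q(D-1)}\rfloor$ and $(1+\lambda)^{3q(D-1)}$. Here $\kappa>0$ is an absolute constant. The lower bound comes from explicit linear ODE models. The upper bound comes from a dimension-free Helly-type theorem for log canonical thresholds.

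## 1 Introduction

Suppose that the output of an ordinary differential equation (ODE) model depends on its $d$ parameters only through $q<d$ combinations $\xi(\theta)$. The likelihood is then constant on each manifold $\mathcal M_c=\{\xi=c\}$. Wang, Han and Li (2026) exploit this with a pseudo-marginal chain on $c$. To obtain a point of $\mathcal M_c$, they draw $d-q$ coordinates of $\theta$ and solve for the other $q$. Under finite-variance and regularity conditions they state the error bound
$$d_{\rm TV}(\mathcal L(\theta_k),\pi)\le C\rho^k+CN^{-1/2}\tag{1}$$
for $k$ iterations with $N$ solves each. This corresponds to $O(\varepsilon^{-2}\log\varepsilon^{-1})$ solves for accuracy $\varepsilon$. They treat the choice of partition as a question of numerical conditioning and efficiency, and suggest recomputing it for each $c$ when necessary.

In fact the partition determines the order of convergence, and every choice may be poor. Consider $q$ observed substances whose decay rates are averages over two environments with a common unknown proportion $x$:
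$$X_i'=-\bigl(xy_i+(1-x)z_i\bigr)X_i,\qquad X_i(0)=1,\qquad i=1,\dots,q.\tag{2}$$
The identifiable combinations are quadratic, and their Jacobian has full rank everywhere. Nevertheless, with parameters in the unit cube and one partition per manifold, the method needs at least a constant times $\varepsilon^{-\lfloor q/2\rfloor}$ solves (Section 4.1). This raises the question of how many partitions are needed to guarantee a prescribed rate.

The probabilistic side of this question is well developed. Unbounded weights can destroy the geometric ergodicity of pseudo-marginal chains (Andrieu and Roberts, 2009), and moment conditions give polynomial rates (Andrieu and Vihola, 2015; Andrieu et al., 2022). Deligiannidis et al. (2024) give bounds in both $k$ and $N$ for independent proposals. Block and Polyanskiy (2023) prove lower bounds for procedures that select one of their proposals. Glazer, Hendel and Sodin (2022) identify the integrability exponent of a pushforward under an equidimensional map with the log canonical threshold of its Jacobian. Breiding and Marigliano (2020) obtain finite variance on algebraic manifolds by using random affine slices instead of coordinate slices. These works do not address how many coordinate partitions are required.

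On the algebraic side, a nonzero polynomial of degree $M$ has integrability exponent at least $1/M$ (see Carbery and Wright, 2001). De Fernex, Ein and Mustață (2003) improve this to $e/M$ when the worst singularities have codimension $e$. The Helly theorem for hypersurfaces (Deza and Frankl, 1987) removes all common zeros of a family with $\binom{d+M}{M}$ of its members, but this number grows with $d$.

Write $M=q(D-1)$. For the models of Assumption 2.1 and the samplers of Definition 2.2, we prove the following.

(i) The best rate obtainable from a given set of partitions is an integrability exponent of their Jacobian minors. For every $\lambda$ below this exponent, a pseudo-marginal chain satisfies (1) with $N^{-1/2}$ replaced by $(kN)^{-\lambda}$.

(ii) Every model has a fixed set of at most $\min\{2^{\lfloor\lambda M\rfloor},(1+\lambda)^{3M}\}$ partitions whose exponent exceeds $\lambda$, whatever the value of $d$.

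(iii) For all $q$, $D$ and $\lambda$, there is a model on which fewer than $\lfloor(1+\lambda)^{\kappa M}\rfloor$ partitions leave an error of order at least $n^{-\lambda}$. This holds even if the partitions are chosen anew for every $c$.

(iv) As $m\to\infty$ and $D/\log m\to\infty$, the best exponent that $m$ partitions can guarantee lies between $(\log_2m)/M$ and $(2+o(1))(\log_2m)/M$.

Item (i) adapts known methods and serves as a tool. To our knowledge, (ii)–(iv) are new. Section 2 fixes the setting, Section 3 contains the results and proofs, Section 4 treats examples, and Section 5 discusses limitations.

## 2 Preliminary

**Assumption 2.1.** Let $d>q\ge1$ and $D\ge2$.

(i) The set $\Theta\subset\mathbb R^d$ is compact and has positive volume.

(ii) The map $\xi:\mathbb R^d\to\mathbb R^q$ is polynomial of degree at most $D$, and its Jacobian $\nabla\xi$ has rank $q$ at every point of $\Theta$.

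(iii) The posterior density on $\Theta$ satisfies $0<\pi_{\min}\le\pi\le\pi_{\max}<\infty$.

This assumption is in force throughout. Every such $\xi$ is the identifiable map of a linear ODE model, namely
$$X_i'=-\xi_i(\theta)X_i,\qquad X_i(0)=1,\qquad i=1,\dots,q,\tag{3}$$
with all states observed. With a uniform prior and Gaussian noise, condition (iii) holds for every data set.

A *partition* is a set $S\subset\{1,\dots,d\}$ of $q$ dependent coordinates. Its minor $\Delta_S=\det(\partial\xi/\partial\theta_S)$ has degree at most $M=q(D-1)$. A *solve* takes $(c,S,z)$ and returns
$$Z(c,S,z)=\{\theta\in\Theta:\ \xi(\theta)=c,\ \theta_{S^c}=z,\ \Delta_S(\theta)\ne0\}.$$
By Bézout's theorem this set has at most $D^q$ points. By Sard's theorem, roots with $\Delta_S=0$ occur only for a null set of $(c,z)$. The area formula gives, for measurable $\psi\ge0$,
$$\iint\sum_{\theta\in Z(c,S,z)}\psi(\theta)\,dc\,dz=\int_\Theta\psi\,|\Delta_S|\,d\theta.\tag{4}$$

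**Definition 2.1.** An *atlas of size $m$* assigns measurably to each $c$ a nonempty set $\mathcal A(c)$ of at most $m$ partitions. It is *fixed* if $\mathcal A(c)$ does not depend on $c$. Put
$$H(\theta)=\sum_{S\in\mathcal A(\xi(\theta))}|\Delta_S(\theta)|.$$
The *exponent* of the atlas is $\lambda(\mathcal A)=\sup\{\lambda\ge0:\int_\Theta H^{-\lambda}\,d\theta<\infty\}$.

**Definition 2.2.** A *sampler based on $\mathcal A$* makes solves $(c_i,S_i,z_i)$ with $S_i\in\mathcal A(c_i)$, in any random and adaptive way. After $n$ solves its output $\hat\theta_n$ is one of the roots found, or a failure symbol. It is *admissible* if the law of each pair $(c_i,z_i)$ has a density bounded by a constant $\Lambda$ independent of $i$ and $n$.

The pseudo-marginal algorithm of Wang, Han and Li is admissible with $m=1$ when its initial and proposal densities for $c$ are bounded. This covers their uniform proposal for $z$, their regularized Gaussian proposal, and any rule that selects the partition as a function of $c$.

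We use three facts about the multiplier ideal $\mathcal J(\mathfrak a^\lambda)\subset\mathcal O$ of a nonzero ideal sheaf $\mathfrak a$ on complex projective space $\mathbb P^d$, for rational $\lambda>0$. The first two are in Lazarsfeld (2004, Sections 9.2 and 9.4).

- **(J1)** The ideal $\mathcal J(\mathfrak a^\lambda)$ increases with $\mathfrak a$, and it is trivial (equal to $\mathcal O$) wherever $\mathfrak a$ is trivial.
- **(J2)** (Nadel vanishing.) If $\mathfrak a$ is generated by forms of degree $M$, then $\mathrm H^p(\mathbb P^d,\mathcal J(\mathfrak a^\lambda)(t))=0$ for $p\ge1$ and all integers $t>\lambda M-d-1$.
- **(J3)** Suppose that $\mathfrak a$ is generated on $\mathbb C^d$ by real polynomials $f_i$, and that $\mathcal J(\mathfrak a^\lambda)$ is trivial at $x\in\mathbb R^d$. Then $(\sum|f_i|)^{-\lambda}$ is integrable on a real neighborhood of $x$.

Fact (J3) is the comparison of real and complex log canonical thresholds (cf. Saito, 2007). To see it, take a log resolution defined over $\mathbb R$. Near each real point above $x$, the function $\sum|f_i|$ and the Jacobian are comparable to monomials $\prod|u_j|^{a_j}$ and $\prod|u_j|^{k_j}$. Triviality gives $k_j-\lambda a_j>-1$.

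We also use the Fuk–Nagaev inequality (Nagaev, 1979). For independent centered $Y_i$, $p\ge2$ and $y>0$,
$$\mathbb P\Bigl(\sum Y_i\ge y\Bigr)\le C_p\,y^{-p}\sum\mathbb E|Y_i|^p+\exp\Bigl(-\frac{y^2}{C_p\sum\mathbb EY_i^2}\Bigr).\tag{5}$$
For $1<p\le2$ the first term alone suffices (von Bahr and Esseen, 1965).

Below, $C$ and $\eta$ are positive constants that may change from line to line. They may depend on the model, the atlas, $\lambda$ and the bounds on the sampling densities, but not on $n,k,N,t$ or $\delta$.

## 3 Method

We first reduce the sampling question to the exponent of the atlas. We then bound the size of the atlas from above and from below.

### 3.1 Sampling error and the exponent

**Lemma 3.1.** *Every admissible sampler based on $\mathcal A$ satisfies*
$$d_{\rm TV}(\mathcal L(\hat\theta_n),\pi)\ge\frac12\,\pi\Bigl(H\le\frac{\pi_{\min}}{2\Lambda n}\Bigr).$$

*Proof.* Let $\delta=\pi_{\min}/(2\Lambda n)$ and $E=\{H\le\delta\}$. By (4), the probability that the $i$th solve returns a point of $E$ is at most
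$$\Lambda\iint\sum_{S\in\mathcal A(c)}|Z(c,S,z)\cap E|\,dc\,dz=\Lambda\int_EH\,d\theta\le\frac{\Lambda\delta}{\pi_{\min}}\pi(E).$$
Summing over $i\le n$ gives $\mathbb P(\hat\theta_n\in E)\le\pi(E)/2$. ∎

For the converse, we combine the partitions by the balance heuristic of Veach and Guibas (1995). Given $c$, draw $S$ uniformly from $\mathcal A(c)$. Draw $z$ uniformly from a cube of volume $V$ containing all the coordinate projections of $\Theta$ to $\mathbb R^{d-q}$. Draw $\theta$ uniformly from $Z=Z(c,S,z)$ and set
$$w=V\,|\mathcal A(c)|\,|Z|\,\frac{\pi(\theta)}{H(\theta)},$$
with $w=0$ if $Z$ is empty. For $m=1$ this is the weight in Algorithm 3 of Wang, Han and Li, up to the normalizing constant of $\pi$, which cancels in the algorithm. If $H>0$ almost everywhere, (4) gives
$$\int\mathbb E[w\,\psi(\theta)\mid c]\,dc=\int_\Theta\psi\,\pi\,d\theta.\tag{6}$$

Run pseudo-marginal Metropolis–Hastings on $\mathcal C=\xi(\Theta)$ with the average of $N$ independent weights. Proposals outside $\mathcal C$ are rejected. A state with estimate zero accepts every proposal in $\mathcal C$ and outputs failure. Otherwise, the output $\theta_k$ is drawn from the current roots with probabilities proportional to their weights $w$. These weights include the coarea factor, which is omitted from the reconstruction weights printed by Wang, Han and Li.

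**Theorem 3.1.** *Let $\lambda>0$ and $\int_\Theta H^{-\lambda}\,d\theta<\infty$. Suppose that the proposal density for $c$ is bounded above and below by positive constants on $\mathcal C\times\mathcal C$, and that $c_0$ has a bounded density on $\mathcal C$. Then there are $C<\infty$ and $\rho<1$ such that*
$$d_{\rm TV}(\mathcal L(\theta_k),\pi)\le\rho^k+C(kN)^{-\lambda}\qquad\text{for all }k,N\ge1.$$

*Proof.* Let $\nu$ be the law of a uniform $c\in\mathcal C$ together with $N$ fresh draws. Put $v_i=\operatorname{vol}(\mathcal C)w_i$ and $W=N^{-1}\sum v_i$. By (6), $\Pi=W\nu$ is a probability measure, and the output drawn from a state with law $\Pi$ has law exactly $\pi$. The measure $\Pi$ is invariant for the kernel $P$ of the chain $(\zeta_k)$ (Andrieu and Roberts, 2009; Andrieu, Doucet and Holenstein, 2010). It therefore suffices to bound $e_k=d_{\rm TV}(\mathcal L(\zeta_k),\Pi)$.

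*Step 1: the stationary tail.* Put $\mu(c)=\mathbb E[v_1^{1+\lambda}\mid c]$. Since $v_1\le C/H(\theta)$, equation (6) gives $\mathbb E_\nu\mu(c)<\infty$. The sum of $|\Delta_S|$ over all partitions is bounded below on $\Theta$, so (4) shows that $\xi$ has a bounded density under $\pi$. By (6), it follows that $\mathbb E[v_1\mid c]\le b$ almost everywhere, for some constant $b$.

For $t\ge t_0=\max\{1,4b\}$, symmetry and conditional independence give
$$\Pi(W>t)=\mathbb E_\nu[v_1;W>t]\le\mathbb E_\nu[v_1;v_1>tN/2]+b\,\nu\Bigl(\sum_{i\ge2}\bigl(v_i-\mathbb E[v_i\mid c]\bigr)>tN/4\Bigr).$$
The first term is at most $C(tN)^{-\lambda}$. For the second, apply (5) conditionally on $c$, with $p=1+\lambda$. Its polynomial term is at most $C\mu(c)(tN)^{-\lambda}$.

If $\lambda>1$, Hölder's inequality gives $\mathbb E[v_1^2\mid c]\le b^{1-1/\lambda}\mu(c)^{1/\lambda}$. Since $e^{-u}\le Cu^{-\lambda}$, the exponential term is then at most $C\mu(c)(t^2N)^{-\lambda}$. Integrating over $c$, we obtain
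$$\Pi(W>t)\le C(tN)^{-\lambda},\qquad t\ge t_0.\tag{7}$$

*Step 2: minorization and the tail along the chain.* Let $A=\{W\ge1/2\}$. We have $\mathbb E_\nu[W;A]\ge1/2$, and $\mathbb E_\nu W^{1+\lambda}\le C$ by Jensen's inequality. Hence $\nu(A)\ge\eta$ by Hölder's inequality.

With respect to $\nu$, accepted moves from $\zeta$ to $\zeta'$ have a density between $\eta\min\{1,W(\zeta')/W(\zeta)\}$ and $C$. Thus, for some $\gamma\in(0,1)$ independent of $N$,
$$P(\zeta,\cdot)\ge\frac\gamma t\,\nu(\cdot\mid A)\qquad\text{whenever }t\ge1\text{ and }W(\zeta)\le t.\tag{8}$$

Let $\tau$ be the first time the chain is in $A$. Since $\nu(\cdot\cap A)\le2\Pi$, inequality (8) with $t=1$ and the upper bounds on the densities give
$$\mathbb P(\tau=j,\ \zeta_j\in\cdot)\le C(1-\gamma)^j\,\Pi,\qquad j\ge0.$$
By invariance of $\Pi$, summing over $j\le k$ gives $\mathbb P(\tau\le k,\ \zeta_k\in\cdot)\le C\Pi$. On $\{\tau>k\}$ we have $W(\zeta_k)<1/2$. So (7) holds for both $\Pi$ and $\mathcal L(\zeta_k)$, with one constant $C_1$.

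*Step 3: contraction.* The positive and negative parts of $\mathcal L(\zeta_k)-\Pi$ each have mass $e_k$. Each puts mass at least $e_k-C_1(tN)^{-\lambda}$ on $\{W\le t\}$. By (8),
$$e_{k+1}\le e_k-\frac\gamma t\bigl(e_k-C_1(tN)^{-\lambda}\bigr),\qquad t\ge t_0.$$
This is a total variation analogue of the weak Poincaré inequalities of Andrieu et al. (2022). If $e_k>0$, the choice $t=\max\{t_0,(2C_1/e_k)^{1/\lambda}/N\}$ gives, with $\eta\in(0,1)$,
$$e_{k+1}\le e_k\bigl(1-\eta\min\{1,Ne_k^{1/\lambda}\}\bigr).$$
Each step therefore either multiplies the error by at most $1-\eta$, or increases $e_k^{-1/\lambda}$ by at least $\eta N/\lambda$. One of these alternatives occurs in at least half of the first $k$ steps, which proves the bound. ∎

Lemma 3.1 and Theorem 3.1 together show that $\lambda(\mathcal A)$ is the supremum of those $\lambda$ for which some admissible sampler based on $\mathcal A$ has error $O(n^{-\lambda})$.

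### 3.2 A small atlas always exists

The minors have no common zero on $\Theta$, but there are $\binom dq$ of them. The next lemma selects a subfamily whose size does not depend on $d$.

The use of vanishing theorems to control singularities by degrees goes back at least to Esnault and Viehweg (1983). The hyperplane induction is standard in the theory of regularity (Mumford, 1966). The second bound in the lemma combines a codimension estimate of the type proved by de Fernex, Ein and Mustață (2003) with the linear algebra behind the Deza–Frankl theorem. The main point is the first bound, which depends only on the product $\lambda M$.

**Lemma 3.2.** *Let $\mathcal F$ be a finite family of polynomials of degree at most $M$ with no common zero on a nonempty set $X\subset\mathbb C^d$. Let $\lambda>0$ be rational and $s=\lfloor\lambda M\rfloor$. Then there are $f_1,\dots,f_m\in\mathcal F$ with*
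$$m\le\min\Bigl\{2^s,\binom{s+M}{M}\Bigr\}$$
*such that $\mathcal J((f_1,\dots,f_m)^\lambda)$ is trivial at every point of $X$.*

*Proof.* Regard the polynomials as forms of degree $M$ on $\mathbb P^d$, and put $J_0=0$. While $J_{i-1}$ is nontrivial at some point $x_i\in X$, choose $f_i\in\mathcal F$ with $f_i(x_i)\ne0$ and put $J_i=\mathcal J((f_1,\dots,f_i)^\lambda)$. By (J1), $J_i$ contains $J_{i-1}$ and is trivial at $x_i$. Since $\mathcal F$ is finite, the process ends with a chain
$$0=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_m\subset\mathcal O$$
in which $J_m$ is trivial on $X$. It remains to bound $m$.

Put $a=s-d$. Call a coherent sheaf $F$ *good* if $\mathrm H^p(F(t))=0$ for all $p\ge1$ and $t\ge a$. Each $J_i$ is good by (J2), because $s+1>\lambda M$. The sheaf $\mathcal O$ is good because $a\ge-d$. By the long exact cohomology sequence, the quotient of a good sheaf by a good subsheaf is good.

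Expand the Hilbert polynomial of $F$ as
$$\chi(F(t))=\sum_{j=0}^d\chi_j(F)\binom{t-a}{j}.$$
The coefficients $\chi_j(F)$ are integers, and they are additive in short exact sequences.

Suppose that $F$ is good. Then $\chi_0(F)=\dim\mathrm H^0(F(a))$. A general linear form defines an injection $F\to F(1)$. Its cokernel $F'$ is good and has Hilbert polynomial $\chi(F(t+1))-\chi(F(t))$, so $\chi_j(F')=\chi_{j+1}(F)$. Iterating, we find
$$\chi_j(F)=\dim\mathrm H^0\bigl(F(a+j)|_{L_j}\bigr)\ge0,\tag{9}$$
where $L_j$ is an intersection of $j$ general hyperplanes. A nonzero sheaf has a nonzero Hilbert polynomial. Hence $\sum_j\chi_j(F)\ge1$ for every nonzero good $F$.

Vandermonde's identity applied to $\chi(\mathcal O(t))=\binom{(t-a)+s}{d}$ gives $\chi_j(\mathcal O)=\binom{s}{d-j}$. The quotients $J_i/J_{i-1}$ and $\mathcal O/J_m$ are good, so
$$m\le\sum_{i=1}^m\sum_j\chi_j(J_i/J_{i-1})=\sum_j\chi_j(J_m)\le\sum_j\chi_j(\mathcal O)\le2^s.$$

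For the second bound, let $Y_i$ be an irreducible component through $x_i$ of the support of $\mathcal O/J_{i-1}$, and let $j=\dim Y_i$. A general $L_j$ meets $Y_i$ in a nonempty finite set disjoint from the other components. The restriction of $\mathcal O/J_{i-1}$ to $L_j$ thus has an isolated point in its support, so each of its twists has a nonzero section. By (9),
$$1\le\chi_j(\mathcal O/J_{i-1})\le\chi_j(\mathcal O)=\binom s{d-j}.$$
Hence $Y_i$ has codimension at most $s$.

By (J1), $f_1,\dots,f_{i-1}$ vanish on $Y_i$, whereas $f_i$ does not vanish identically there. A general linear subspace of dimension $\min\{s,d\}$ contains, for every $i$, a point of $Y_i$ at which $f_i\ne0$. Evaluation at these points gives a triangular matrix with nonzero diagonal. The restrictions of $f_1,\dots,f_m$ to the subspace are therefore linearly independent forms of degree $M$ in at most $s+1$ variables. Thus $m\le\binom{s+M}M$. ∎

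**Theorem 3.2.** *For every model satisfying Assumption 2.1 and every $\lambda>0$, there is a fixed atlas with $\lambda(\mathcal A)>\lambda$ and size at most*
$$\min\bigl\{2^{\lfloor\lambda M\rfloor},\ (1+\lambda)^{3M}\bigr\}.$$
*With this atlas and $N=1$, the chain of Theorem 3.1 has error $o(n^{-\lambda})$ after $n$ solves.*

*Proof.* Let $s=\lfloor\lambda M\rfloor$, and choose a rational $\lambda'>\lambda$ with $\lfloor\lambda'M\rfloor=s$. Apply Lemma 3.2 to the minors, with $X=\Theta$ and exponent $\lambda'$. By (J3) and compactness, the selected partitions satisfy $\int_\Theta H^{-\lambda'}\,d\theta<\infty$, so Theorem 3.1 applies with $\lambda'$.

If $\lambda\le1$, then $2^s\le2^{\lambda M}\le(1+\lambda)^M$. If $\lambda\ge1$, then $\binom{s+M}M\le(e(1+\lambda))^M\le(1+\lambda)^{3M}$. ∎

The same proofs cover rational maps $\xi=P/Q$ of full rank on $\Theta$, where the common denominator $Q$ has no zero on $\Theta$ and all degrees are at most $D$. In that case
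$$Q^{q+1}\Delta_S=\det\begin{pmatrix}Q&\partial_SQ\\P&\partial_SP\end{pmatrix}$$
is a polynomial of degree at most $M+D$, and $M+D$ replaces $M$.

### 3.3 Models that need a large atlas

We construct models with many regions, in each of which only a few partitions are effective. The regions meet every manifold $\mathcal M_c$ with $c$ in a fixed cube, so choosing the partitions separately for each $c$ does not avoid them. The first step is an explicit Hermite interpolation.

**Lemma 3.3.** *Let $r>\ell\ge1$ and $K\ge0$ be integers, and let $B$ be the set of vectors in $\{0,1\}^r$ with exactly $\ell$ ones. There are polynomials $(a_b)_{b\in B}$ on $\mathbb R^r$, of degree at most $\ell+2K$, such that $\sum_ba_b=1$ and $a_b-\mathbf 1_{\{b=b'\}}$ vanishes to order at least $K+1$ at each $b'\in B$.*

*Proof.* Put $\varphi_0(x)=x$ and
$$\varphi_j(x)=\binom{2j}j\Bigl(x-\frac12\Bigr)\bigl(x(1-x)\bigr)^j,\qquad j\ge1.$$
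Then $\deg\varphi_j=2j+1$. If $x\in[0,1]$ is within $t\le1/8$ of $0$ or $1$, then $|\varphi_j(x)|\le(4t)^j$ and
$$\sum_{j\ge0}\varphi_j(x)=\frac12+\frac{x-1/2}{\sqrt{1-4x(1-x)}}=\frac12+\frac{x-1/2}{|2x-1|}.$$
This sum equals $0$ near $0$ and $1$ near $1$.

Identify $b$ with its support, and let $a_b$ be the sum of $\prod_{i\in b}\varphi_{j_i}(x_i)$ over all indices with $\sum_ij_i\le K$. Its degree is at most $\ell+2K$. For $x\in[0,1]^r$ within $t$ of $b'$, the sum over all indices equals $\mathbf 1_{\{b=b'\}}$, and the omitted terms total $O(t^{K+1})$. This gives the order of vanishing.

Finally, fix $b_0\in B$ and replace $a_{b_0}$ by $1-\sum_{b\ne b_0}a_b$. This preserves the degree bound and the vanishing conditions. ∎

Fix an integer $1\le G\le q$ and put $h=\lfloor q/G\rfloor$, so that $Gh\ge q/2$. The model has $G$ groups. Group $g$ has parameters $x^g\in\mathbb R^r$ and $y_{g,i,b}$, for $i\le h$ and $b\in B$. Its identifiable combinations are
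$$\xi_{g,i}=\sum_{b\in B}a_b(x^g)\,y_{g,i,b},\qquad i=1,\dots,h.\tag{10}$$
The remaining $q-Gh$ combinations are additional coordinates of $\theta$. We take $\Theta=[0,1]^d$ and the ODE model (3).

The degree of $\xi$ is at most $\ell+2K+1$. Since $\sum_ba_b=1$, the Jacobian columns of the $y_{g,i,b}$ sum over $b$ to a standard basis vector. Hence $\nabla\xi$ has rank $q$ everywhere. We record two further properties.

*Small columns.* Suppose that $\theta\in\Theta$ and $|x^g-b|_\infty\le t$ with $b\in B$. By Lemma 3.3, the columns of $y_{g,i,b'}$ with $b'\ne b$ are $O(t^{K+1})$, and the columns of $x^g$ are $O(t^K)$.

*Volume.* Put $u_{g,i,b}=y_{g,i,b}-y_{g,i,b_0}$ for $b\ne b_0$. Then
$$\xi_{g,i}=y_{g,i,b_0}+\sum_{b\ne b_0}a_b(x^g)\,u_{g,i,b},\tag{11}$$
so $\theta\mapsto(c,x,u)$, with $c=\xi(\theta)$, is a volume-preserving bijection of $\mathbb R^d$. For any measurable choice $c\mapsto\mathbf b(c)\in B^G$, define
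$$E_t=\bigl\{c\in[\tfrac14,\tfrac34]^q,\ \ x\in[0,1]^{Gr},\ \ |x-\mathbf b(c)|_\infty\le t,\ \ |u|_\infty\le u_0\bigr\}.$$
For a sufficiently small constant $u_0>0$, equation (11) shows that $E_t\subset\Theta$. Fubini's theorem gives
$$\operatorname{vol}(E_t)\ge\eta\,t^{Gr},\qquad0<t\le1.\tag{12}$$

**Lemma 3.4.** *In model (10), suppose that $|B|\ge16$ and that one of the following holds:*

*(a) $K\ge1$;*

*(b) $K=0$ and $h\ge4r$;*

*(c) $K=0$, $\ell=1$ and $G=q$.*

*Then every atlas of size $m<|B|^{G/4}$ satisfies, for all small $\delta>0$,*
$$\operatorname{vol}\{H\le\delta\}\ge\eta\,\delta^{\lambda_0},\qquad\lambda_0=\frac{16\,Gr}{(K+1)q}.$$

*Proof.* Discard the partitions with $\Delta_S\equiv0$, which do not contribute to $H$. Because $\nabla\xi$ is block diagonal, each remaining $S$ has exactly $h$ coordinates in each group. In group $g$ there is at most one $b$ for which $S$ contains more than $h/2$ of the coordinates $y_{g,1,b},\dots,y_{g,h,b}$. Call it $\beta_g(S)$, and put $\beta_g(S)=b_0$ if there is none. This attaches a word $\beta(S)\in B^G$ to $S$.

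At most $2^G|B|^{G/2}\le|B|^{3G/4}$ words agree with a given word in more than $G/2$ positions. Since $m<|B|^{G/4}$, for each $c$ some word $\mathbf b(c)$ differs from every $\beta(S)$, $S\in\mathcal A(c)$, in at least $G/2$ positions. Taking the first such word makes $\mathbf b$ measurable.

Let $\theta\in E_t$ and $S\in\mathcal A(c)$, and consider a group $g$ in which $\beta_g(S)\ne\mathbf b_g(c)$. At least $h/2$ of the columns of $S$ in this group are among the small columns described above.

In case (a), each of these columns is $O(t^K)$, and $K\ge(K+1)/2$. In case (b), at most $r\le h/4$ of them belong to $x^g$, and the others are $O(t)$. In both cases the minor of the group is $O(t^{(K+1)h/4})$. There are at least $G/2$ such groups, and the minors of the other groups are bounded. Therefore $H\le Ct^{(K+1)q/16}$ on $E_t$, and (12) gives the claim.

In case (c), we have $h=1$ and $|B|=r$. For $t\le u_0$, restrict $E_t$ to $|u|_\infty\le t$. The restricted set has volume at least $\eta t^{2qr}$. By (11), the columns of $x^g$ are also $O(t)$ on it, so $H\le Ct^{q/2}$ there. This gives the claim with the exponent $4r\le\lambda_0$. ∎

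**Theorem 3.3.** *There is an absolute constant $\kappa>0$ with the following property. For all $q\ge1$, $D\ge2$ and $\lambda>0$, there are a dimension $d$ and a map $\xi$ satisfying Assumption 2.1(ii) on $\Theta=[0,1]^d$ such that every atlas of size*
$$m<\bigl\lfloor(1+\lambda)^{\kappa M}\bigr\rfloor$$
*has $\lambda(\mathcal A)\le\lambda$. For every posterior satisfying Assumption 2.1(iii), every admissible sampler based on such an atlas satisfies*
$$d_{\rm TV}(\mathcal L(\hat\theta_n),\pi)\ge\eta\,n^{-\lambda}\qquad\text{for all }n\ge1.$$

*Proof.* We take $\kappa=10^{-6}$, without attempting to optimize it. By Markov's inequality and Lemma 3.1, it suffices to obtain $\operatorname{vol}\{H\le\delta\}\ge\eta\delta^\lambda$ for small $\delta$.

Put $K=\lfloor(D-1)/3\rfloor$ and $\ell_0=\lceil(D-1)/3\rceil$. For $\ell\le\ell_0$, model (10) has degree at most $D$. Also $(K+1)q\ge M/3$. Take $r=R\ell$ with an integer $R\ge16$, so that $|B|=\binom{R\ell}{\ell}\ge R^\ell$. The quantities in Lemma 3.4 then satisfy
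$$\lambda_0\le\frac{48R\,G\ell}{M},\qquad|B|^{G/4}\ge R^{G\ell/4}.$$

*Case $\lambda\ge768$.* Take $G=q$, $\ell=\ell_0$ and $R=\lfloor\lambda/48\rfloor$. Condition (a) or (c) holds, and $M/3\le G\ell\le M$. Thus $\lambda_0\le\lambda$. Since $R^3\ge1+\lambda$, we also have $|B|^{G/4}\ge(1+\lambda)^{M/36}$.

*Case $\lambda<768$.* Put $T=10^{-5}\lambda M$, so that $T<M/128$ and $(1+\lambda)^{\kappa M}\le2^{T/2}$. If $T<1$, no atlas has the stated size and there is nothing to prove. Otherwise take
$$R=16,\qquad G=\min\{q,\lfloor T\rfloor\},\qquad\ell=\lfloor T/G\rfloor.$$
Then $T/2\le G\ell\le T$. Either $\ell=1$, or $G=q$ and $\ell\le(D-1)/128$, so $\ell\le\ell_0$. If $K\ge1$, condition (a) holds. If $K=0$, then $M\le2q$, $\ell=1$ and $G<q/64$, so $h\ge64=4r$ and condition (b) holds. Finally, $\lambda_0\le768T/M\le\lambda$ and $|B|^{G/4}\ge2^{T/2}$.

In both cases Lemma 3.4 applies to every atlas of the stated size. ∎

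Theorems 3.2 and 3.3 give the two bounds stated in the abstract. At high degree the constants nearly match. Let $\lambda^*(m;q,D)$ be the infimum, over all models satisfying Assumption 2.1 in all dimensions, of the supremum of $\lambda(\mathcal A)$ over atlases of size $m$.

**Theorem 3.4.** *For all $m,q\ge1$ and $D\ge2$,*
$$\lambda^*(m;q,D)\ge\frac{1+\lfloor\log_2m\rfloor}{q(D-1)}.$$
*If $m\to\infty$ and $D/\log m\to\infty$, then, uniformly in $q$,*
$$\lambda^*(m;q,D)\le(2+o(1))\frac{\log_2m}{q(D-1)}.$$

*Proof.* If $\lambda M<1+\lfloor\log_2m\rfloor$, then $2^{\lfloor\lambda M\rfloor}\le m$. Theorem 3.2 therefore gives the first bound.

For the second, let $r$ be the least positive even integer with $\binom r{r/2}>mr$. Use model (10) with $G=1$, $\ell=r/2$ and $K=\lfloor(D-1-\ell)/2\rfloor$. Then $r=(1+o(1))\log_2m$ and $K=(\frac12-o(1))(D-1)$.

A partition has $q$ elements, so there are at most $r$ values of $b$ for which it contains at least $q/r$ of the coordinates $y_{1,i,b}$. Since $|B|>mr$, for each $c$ some $\mathbf b(c)\in B$ is not such a value for any $S\in\mathcal A(c)$. On $E_t$, every minor of the atlas then has at least $(1-1/r)q$ columns that are $O(t^K)$. By (12),
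$$\lambda(\mathcal A)\le\frac{r}{(1-1/r)qK}=(2+o(1))\frac{\log_2m}{M}.\qquad∎$$

## 4 Case Studies

### 4.1 Two-Environment Decay Model

Consider model (2) with $q\ge2$ and $\Theta=[0,1]^{2q+1}$. Here $\xi_i=xy_i+(1-x)z_i$, and
$$\nabla\xi\,\nabla\xi^\top\succeq\bigl(x^2+(1-x)^2\bigr)I\succeq\tfrac12I.$$
Up to sign, the nonzero minors are
$$x^a(1-x)^{q-a}\qquad\text{and}\qquad(y_i-z_i)\,x^a(1-x)^{q-1-a},$$
according as $x$ is an independent or a dependent coordinate. Each vanishes to order at least $\lfloor q/2\rfloor$ at $x=0$ or at $x=1$.

The coordinates $(\xi,x,y-z)$ preserve volume. As in (12), every atlas of size one therefore satisfies $\operatorname{vol}\{H\le t^{\lfloor q/2\rfloor}\}\ge\eta t$. The second minor with $a=\lfloor q/2\rfloor$ has exponent $1/\lfloor q/2\rfloor$, so this is exactly the best exponent for $m=1$.

By Lemma 3.1, accuracy $\varepsilon$ requires at least $\eta\,\varepsilon^{-\lfloor q/2\rfloor}$ solves. For $q\ge6$ this exceeds the budget derived from (1). The convergence theorem of Wang, Han and Li assumes moment conditions on the weights. This example shows that a uniform lower bound on the singular values of $\nabla\xi$ does not supply them. Here two partitions remove the difficulty, because $x^q+(1-x)^q$ is bounded below on $[0,1]$. Theorem 3.3 shows that no fixed number does so in general.

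### 4.2 SI and HIV Models

We use the notation of Wang, Han and Li for their two benchmarks. In the SI model, $\xi=(\beta N-\gamma,\ \beta/\rho,\ \rho I_0)$, and the minor with $\rho$ independent is $\pm1$. In the HIV model, $\xi=(\lambda N/c,\ c,\ \rho,\ \beta,\ \delta)$, and the minor with $N$ independent is $\pm N/c$.

Both minors are bounded away from zero on the prior support. Each benchmark therefore has a single partition with infinite exponent, and neither exhibits the obstruction studied here.

## 5 Discussion

Under Assumption 2.1, the worst-case number of coordinate partitions needed to beat the rate $n^{-\lambda}$ is $(1+\lambda)^{\Theta(q(D-1))}$, up to integer rounding. It stays bounded as the number of parameters grows. For fixed $\lambda$, however, it is exponential in the number and the degree of the identifiable combinations.

The lower bound concerns coordinate partitions and admissible samplers. It does not apply to unbounded proposal densities tailored to the zeros of the minors, to the geometric sampler of Wang, Han and Li, or to the random slices of Breiding and Marigliano. Indeed, (11) shows that our hard models have a partition with constant minor after a linear change of parameters.

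More generally, suppose that the independent coordinates are replaced by $A\theta$, for a standard Gaussian $(d-q)\times d$ matrix $A$. At each $\theta$, the minor becomes $\det(\nabla\xi\nabla\xi^\top)^{1/2}$ times the determinant of a square Gaussian matrix. Its absolute value is at most $\delta$ with probability $O(\delta)$. By Fubini's theorem, $m$ independent choices of $A$ almost surely have exponent at least $m$. This contrasts with the logarithmic growth in Theorem 3.4.

Our results determine exponents, and the constants in the error bounds depend on the model and the data. Lemma 3.2 gives no efficient procedure for finding the atlas. Finding such a procedure, closing the factor of two in Theorem 3.4, and treating maps whose rank drops on $\Theta$ are left open.
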